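\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{thA}{Theorem A}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\textbf{An exact criterion in the Heyde theorem for absolutely convergent}}
\centerline{\textbf{series of real, complex and quaternion random variables}}

\bigskip

\begin{quote}\small
Let $\beta_1,\beta_2,\dots$ be nonzero real numbers, complex numbers or quaternions. Consider independent random variables $\xi_j$ in the same algebra for which $L_1=\sum\xi_j$ and $L_2=\sum\beta_j\xi_j$ converge absolutely almost surely. We prove that the conditional symmetry of $L_2$ given $L_1$ forces all $\xi_j$ to be Gaussian in the wide sense if and only if no nonempty set of coefficients has a closure symmetric about zero. When $\beta_i+\beta_j\ne0$ for all $i,j$, we find all possible sets of non-Gaussian terms. In this case a term that is not forced to be Gaussian can have precisely the distributions whose characteristic functions have no zeros. The criterion becomes false, even for bounded coefficients, if absolute convergence is weakened to convergence together with $\sum|\xi_j|^p<\infty$ for every $p>1$.
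\end{quote}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $\K$ be the algebra of real numbers, complex numbers or quaternions. We identify it with $\R^d$, $d=1,2,4$, so that $\langle\beta x,y\rangle=\langle x,\bar\beta y\rangle$. A random variable in $\K$ is called \emph{Gaussian} if it is Gaussian in the wide sense, that is, a possibly degenerate Gaussian vector in $\R^d$. For independent $\xi_j$ and nonzero $\beta_j\in\K$ put
\[
L_1=\sum_j\xi_j,\qquad L_2=\sum_j\beta_j\xi_j .
\]
Any two linear forms with nonzero left coefficients take this shape after the variables are rescaled.

Heyde \cite{He} (see also \cite[\S13.4.1]{KLR}) considered finitely many real variables. His theorem gives the following. If
\begin{equation}\label{H}
\beta_i+\beta_j\ne0\quad\text{for all }i,j,
\end{equation}
and the conditional distribution of $L_2$ given $L_1$ is symmetric, then all $\xi_j$ are Gaussian. For two complex or quaternion variables Feldman obtained a stronger conclusion \cite[Theorems 3.1 and 4.2]{F20}.

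\begin{thA}
Suppose that $\alpha\ne0$ is not a negative real number and that $\xi_1,\xi_2$ are independent. If $\xi_1+\alpha\xi_2$ is conditionally symmetric given $\xi_1+\xi_2$, then $\xi_1$ and $\xi_2$ are degenerate.
\end{thA}

We determine how far these results extend to infinite linear forms. Fix nonzero $\beta_1,\beta_2,\ldots\in\K$. Call independent random variables $\xi_1,\xi_2,\dots$ in $\K$ a \emph{Heyde sequence} if
\begin{equation}\label{abs}
\sum_j(1+|\beta_j|)|\xi_j|<\infty\quad\text{a.s.}
\end{equation}
and the conditional distribution of $L_2$ given $L_1$ is symmetric. Call a set $J$ of indices \emph{balanced} if the closure of $\{\beta_j:j\in J\}$ is invariant under $x\mapsto-x$. The empty set is balanced. Our main result is as follows.

\begin{theorem}\label{main}
Let the coefficients $\beta_j$ satisfy \eqref{H}.

$1$. For every Heyde sequence, the set $\{j:\xi_j\text{ is not Gaussian}\}$ is balanced.

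$2$. Every balanced set is the set of non-Gaussian terms of some Heyde sequence.
\end{theorem}

If $\beta_i+\beta_j=0$, then $\{i,j\}$ is balanced. Any identically distributed $\xi_i,\xi_j$, with the other terms zero, then form a Heyde sequence. So we have a criterion for all coefficients.

\begin{corollary}\label{crit}
Let $\beta_j\in\K$ be arbitrary nonzero coefficients. All Heyde sequences consist of Gaussian variables if and only if there is no nonempty balanced set.
\end{corollary}

For finitely many distinct coefficients this is condition \eqref{H}. No moments are assumed, and the coefficients need not be bounded or uniformly separated from their negatives. For example, the criterion holds for $\beta_1=1$, $\beta_j=-1-1/j$, $j\ge2$.

Statement 1 is proved in \S2. In \S3 we prove statement 2 and, under \eqref{H}, find all possible distributions of a term whose index lies in a balanced set. In \S4 we deduce the exact extension of Theorem A to Heyde sequences. In \S5 we show that the exponent $1$ in \eqref{abs} is best possible.

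Infinite forms have long been studied for the Skitovich--Darmois theorem, where $L_1$ and $L_2$ are independent. Results were obtained by Mamai, Ramachandran \cite{Ra}, Zinger and Ibragimov \cite{Ib}; see \cite{F26} for the history and for group analogues. In our setting Ibragimov's theorem shows that independence implies Gaussianity for every bounded sequence of nonzero $\beta_j$. Theorem A was derived in \cite{F20} from the corresponding result on independence, but Corollary \ref{crit} shows that the two problems have different answers for infinite forms. The Heyde problem for two vectors with a matrix coefficient is treated in \cite{F23}. We know of no earlier necessary and sufficient condition on the coefficients of infinite forms in the Heyde theorem.

\section{Proof of statement 1 of Theorem \ref{main}}

Write $\mu_j$ for the distribution of $\xi_j$. Conditional symmetry means that $(L_1,L_2)$ and $(L_1,-L_2)$ have the same distribution. For a.s.\ convergent series this is equivalent to
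\begin{equation}\label{eq}
\prod_j\hat\mu_j(u+\bar\beta_jv)=\prod_j\hat\mu_j(u-\bar\beta_jv),\qquad u,v\in\K .
\end{equation}
Condition \eqref{abs} is equivalent to $\sum_j\E\min\{1,(1+|\beta_j|)|\xi_j|\}<\infty$. It makes both products converge absolutely and locally uniformly.

Let $S$ be the unit sphere of $\K$, and let $d\theta$ be the uniform probability measure on $S$. The proof uses four lemmas.

\begin{lemma}\label{zeros}
Under \eqref{H}, the characteristic functions of the terms of a Heyde sequence have no zeros.
\end{lemma}

\begin{proof}
Otherwise the function \eqref{eq} has a zero $(u,v)\ne0$ of least Euclidean norm. Some factor $\hat\mu_i(u+\bar\beta_iv)$ vanishes there. By minimality, $(u,v)$ is orthogonal to the kernel of the map $(u',v')\mapsto u'+\bar\beta_iv'$, that is, $v=\beta_iu$. The right side of \eqref{eq} gives in the same way $v=-\beta_ju$ for some $j$. By \eqref{H}, $u=v=0$, a contradiction.
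\end{proof}

The next lemma replaces the finite difference method. It uses the fact that multiplication by an element of $\K$ is a multiple of an orthogonal map.

\begin{lemma}\label{poly}
Let $g_m$ be countably many continuous real functions on $\K$ with $\sum_m\max_{|y|\le R}|g_m(y)|<\infty$ for all $R$. Let $c_m>0$, $s_m\in\K$ and $c_m^2+|s_m|^2=1$. Suppose that $\sum_mg_m(c_mu+\bar s_mv)$ is a polynomial of degree at most $2$. Let $Y$ be a real homogeneous harmonic polynomial of degree $l$ on $\R^d$, and let $p$ be a real polynomial of degree at most $D$, where $D\ge2$. Then
\[
a(r)=\sum_mc_m^l\,p(|s_m|^2)\int_Sg_m(r\theta)Y(\theta)\,d\theta,\qquad r\in\R,
\]
is a polynomial of degree less than $l+2D$, divisible by $r^l$.
\end{lemma}

\begin{proof}
Write $p(t)=\sum p_kt^k$ and $\pi_m(u,v)=c_mu+\bar s_mv$. The operator
\[
\mathcal L=Y(\partial_u)\sum_{k=0}^Dp_k\,\Delta_v^k(\Delta_u+\Delta_v)^{D-k}
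\]
annihilates polynomials of degree at most $2$. For smooth $g$,
\[
\mathcal L(g\circ\pi_m)=c_m^l\,p(|s_m|^2)\,\bigl(Y(\partial)\Delta^Dg\bigr)\circ\pi_m .
\]
For $h\in C_c^\infty[0,\infty)$ put $Ih(t)=\int_\K h(t+|w|^2)\,dw$. Each $\pi_m$ is an orthogonal projection followed by an isometry. Integration by parts therefore gives
\[
\int_{\K^2}g(\pi_mx)\,\mathcal L[h(|x|^2)]\,dx
=c_m^l\,p(|s_m|^2)\int_\K g(y)\,\Delta^DY(\partial)[Ih(|y|^2)]\,dy .
\]
By approximation this holds for continuous $g$. Take $g=g_m$ and sum over $m$. The left sides add up to zero.

The operator $I$ maps $C_c^\infty[0,\infty)$ onto itself, because $I^2h^{(d)}=(-\pi)^dh$. Differentiation is also onto, and harmonicity of $Y$ gives $Y(\partial)[h(|y|^2)]=2^lY(y)h^{(l)}(|y|^2)$. Hence $F=\sum_mc_m^lp(|s_m|^2)g_m$ satisfies
\[
\int_\K F(y)\,\Delta^D[Y(y)h(|y|^2)]\,dy=0\quad\text{for all }h\in C_c^\infty[0,\infty).
\]
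Normalize $\int_SY^2d\theta=1$, and let $\Pi$ be the projection onto $Y$ on each sphere centred at $0$. It is self-adjoint, commutes with $\Delta$, and maps test functions to functions of the form $Y(y)h(|y|^2)$. Thus $\Delta^D\Pi F=0$ in the sense of distributions.

By elliptic regularity and Almansi's theorem \cite{ACL}, $\Pi F=\sum_{k<D}|y|^{2k}H_k(y)$ with $H_k$ harmonic on $\R^d$. Integrating against $Y$ over spheres, we get $a(r)=\sum_{k<D}b_kr^{l+2k}$.
\end{proof}

The following estimate is familiar from weighted polynomial approximation; cf.\ \cite[Chapter VI]{Ko}.

\begin{lemma}\label{maj}
Let $\omega\ge0$ be even and nondecreasing on $[0,\infty)$, with $\int\omega(r)(1+r^2)^{-1}dr<\infty$. For every $\eps>0$ there is $C_\eps$ such that each polynomial $P$ with $|P|\le e^\omega$ on $\R$ satisfies $|P(z)|\le C_\eps e^{\eps|z|}$ on $\mathbb C$.
\end{lemma}

\begin{proof}
On the rays $\arg z=\pm\pi/4,\pm3\pi/4$ the Poisson inequality gives
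\[
\log|P(z)|\le C\int\frac{|z|\,\omega(r)}{|z|^2+r^2}\,dr .
\]
The right side does not depend on $P$. It is bounded near $0$ and is $o(|z|)$ at infinity. Apply the Phragm\'en--Lindel\"of principle in the four sectors between the rays.
\end{proof}

\begin{lemma}[Ostrovskii \cite{Os}; see also \cite{EF}]\label{ost}
Let $f$ be an entire function with $|f(z)|\le C_\eps e^{\eps|z|}$ for every $\eps>0$. If $e^f$ is the characteristic function of a distribution on $\R$, then this distribution is Gaussian.
\end{lemma}

\begin{proof}[Proof of statement 1]
Let $J$ be the set of non-Gaussian terms, and suppose that it is not balanced. Then there is $k\in J$ with $\inf_{j\in J}|\beta_k+\beta_j|>0$. We show that $\xi_k$ is Gaussian, which is a contradiction.

\emph{Step 1. Normalization.} By Lemma \ref{zeros}, the functions $\psi_j=-\log|\hat\mu_j|^2\ge0$ are continuous. For $j\notin J$ they are quadratic forms. For each pair $m=(j,\pm)$ with $j\in J$ put
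\begin{gather*}
\eps_m=\pm1,\qquad \delta_m=\pm\beta_j-\beta_k,\qquad c_m=(1+|\delta_m|^2)^{-1/2},\qquad s_m=c_m\delta_m,\\
t_m=|s_m|^2,\qquad \zeta_m=\xi_j/c_m,\qquad g_m(y)=\psi_j(y/c_m).
\end{gather*}
Replacing $u$ by $u-\bar\beta_kv$ in \eqref{eq}, we see that
\[
\sum_m\eps_m\,g_m(c_mu+\bar s_mv)\quad\text{is a quadratic form.}
\]
We have $0\le t_m<1$. By the choice of $k$, there is $\tau>0$ such that $t_m\ge\tau$ whenever $\eps_m=-1$.

\emph{Step 2. Few terms are large at a given scale.} Put $e_m(R)=\E\min\{1,R|\zeta_m|\}$. By \eqref{abs}, $\sum_me_m(R)\le CR$ for $R\ge1$. On $|y|\le R$ the characteristic function of $\zeta_m$ differs from $1$ by at most $2e_m(R)$. Hence
\begin{equation}\label{small}
0\le g_m(y)\le8e_m(R)\quad\text{if }|y|\le R\text{ and }e_m(R)\le1/4 .
\end{equation}
In particular, Lemma \ref{poly} applies to the functions $\eps_mg_m$.

The sets $E_n=\{m:e_m(2^n)>1/4\}$, $n\ge0$, are finite and increasing. We claim that
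\begin{equation}\label{count}
\sum_n2^{-n}|E_n|<\infty .
\end{equation}
Let $q_m\ge0$ be the least number with $\mathbf P(|\zeta_m|>q_m)\le1/8$. Then $\min\{1,q_m\}\le8e_m(1)$, so $\sum q_m<\infty$. Also $e_m(R)\le Rq_m+1/8$, so $m\in E_n$ implies $2^{-n}<8q_m$. The sum in \eqref{count} is therefore at most $16\sum q_m$.

\emph{Step 3. Removing the large negative terms.} Fix an integer $K\ge1/\tau$ and put
\[
p_n(t)=(1-t)^{n+2}\prod_{m\in E_n,\ \eps_m=-1}\Bigl[\Bigl(1-\frac t{t_m}\Bigr)(1-t)^K\Bigr]^2 .
\]
On $[0,1]$ each bracket has modulus at most $e^{t/\tau}e^{-Kt}\le1$. So on this interval $1\ge p_0\ge p_1\ge\dots\ge0$. Moreover, $p_n(0)=1$, and $p_n(t)\to0$ for $0<t\le1$. The degree of $p_n$ is at most $D_n=n+2+2(K+1)|E_n|$. The numbers $D_n$ increase, and $\sum2^{-n}D_n<\infty$ by \eqref{count}.

Define
\[
G_n^\pm(r)=\sum_{\eps_m=\pm1}p_n(t_m)\int_Sg_m(r\theta)\,d\theta,\qquad
M_n=2^n+\max_{|r|\le2^n}(G_n^++G_n^-)(r).
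\]
The functions $G_n^\pm$ are nonnegative and decrease with $n$. By \eqref{small} and the choice of the zeros of $p_n$, we have $G_n^-(r)\le8C2^n$ for $|r|\le2^n$.

By Lemma \ref{poly} with $Y=1$, the function $G_n^+-G_n^-$ is a polynomial of degree less than $2D_n$. For $n\ge1$ it is bounded by $M_{n-1}$ on $|r|\le2^{n-1}$. By Chebyshev's inequality, the maximum modulus of a polynomial of degree at most $D$ grows by a factor of at most $4^D$ when $[-R,R]$ is replaced by $[-2R,2R]$. Consequently
\[
M_n\le16^{D_n}M_{n-1}+(16C+1)2^n\le B^{D_n}M_{n-1}
\]
for a constant $B\ge64$. Thus $M_n\le e^{\omega_n}$, where
\[
\omega_n=\log M_0+(D_1+\dots+D_n)\log B .
\]
Set $\omega(r)=\omega_n$, where $n\ge0$ is the least integer with $|r|\le2^n$. Since $\sum2^{-n}\omega_n<\infty$, the function $\omega$ satisfies the assumptions of Lemma \ref{maj}.

\emph{Step 4. Analytic continuation.} Let $Y$ be as in Lemma \ref{poly}, with $|Y|\le1$ on $S$. For $n\ge l$ the function
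\[
a_n(r)=\sum_m\eps_m\,c_m^l\,p_n(t_m)\int_Sg_m(r\theta)Y(\theta)\,d\theta
\]
is a polynomial of degree at most $3D_n$, divisible by $r^l$. For $h\le n$ and $|r|\le2^h$ we have $|a_n(r)|\le(G_h^++G_h^-)(r)\le e^{\omega_h}$. The bound $e^{\omega_h}$ extends to $h>n$ by Chebyshev's inequality, since $4^{3D_n}\le B^{D_h}$. So $|a_n|\le e^\omega$ on $\R$. Lemma \ref{maj} and the Schwarz lemma on the disc of radius $2|z|$ give
\begin{equation}\label{type}
|a_n(z)|\le2^{-l}C_\eps e^{2\eps|z|},
\end{equation}
where $C_\eps$ does not depend on $n$, $l$ or $Y$.

Put $\psi=\sum\psi_j$, the sum being over $j\in J$ with $\beta_j=\beta_k$. By dominated convergence, for real $r$,
\[
a_n(r)\to a_Y(r):=\int_S\psi(r\theta)Y(\theta)\,d\theta .
\]
By Vitali's theorem, $a_Y$ extends to an entire function satisfying \eqref{type}.

Fix $\theta_0\in S$, and let $Z_l$ be the zonal harmonic of degree $l$ with pole $\theta_0$. Since $d\le4$, we have $|Z_l|\le(l+1)^2$ on $S$. By \eqref{type}, the series $\sum_la_{Z_l}(z)$ converges to an entire function of exponential type zero, and for fixed $z$ the convergence is uniform in $\theta_0$. For real $z=r$ this is the spherical harmonic expansion of the continuous function $\theta_0\mapsto\psi(r\theta_0)$. Its sum is therefore $\psi(r\theta_0)$.

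Finally, $e^{-\psi}$ is the characteristic function of a distribution that has $\mu_k$ as a convolution factor. By Lemma \ref{ost}, all one-dimensional projections of this distribution are Gaussian. By Cram\'er's theorem the same holds for $\mu_k$, so $\xi_k$ is Gaussian.
\end{proof}

\section{The distributions of the non-Gaussian terms}

Under \eqref{H}, a term whose index belongs to no balanced set is always Gaussian. For every other term, Lemma \ref{zeros} turns out to be the only restriction.

\begin{theorem}\label{univ}
Assume \eqref{H}. Let $J$ be balanced and $k\in J$. A distribution $\mu$ on $\K$ is the distribution of $\xi_k$ in some Heyde sequence if and only if $\hat\mu$ has no zeros. The sequence can be chosen with $\xi_j=0$ for $j\notin J$.
\end{theorem}

We measure the size of a distribution by $w(\mu)=\int\min\{1,|x|\}\,d\mu(x)$. This quantity is subadditive under convolution. If $\hat\mu$ has no zeros, $\log\hat\mu$ denotes its continuous logarithm vanishing at $0$. For $R\ge1$,
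\begin{equation}\label{log}
|\log\hat\mu(y)|\le4Rw(\mu)\quad\text{if }|y|\le R\text{ and }Rw(\mu)\le1/4 .
\end{equation}

For a complex-valued function $f$ on $\R^d$, let $|f|_T$ be the infimum of the total variations $\|\rho\|$ of finite \emph{real} signed measures with $\hat\rho=f$ on $|y|\le T$. This seminorm is submultiplicative. Let $\mathcal A$ be the real vector space of functions $f$ with $f(0)=0$ and $|f|_T<\infty$ for all $T$. It contains the real polynomials in $iy_1,\dots,iy_d$ without constant term. By the local Wiener--L\'evy theorem it contains every $\log\hat\mu$. For $f\in\mathcal A$ put
\[
\kappa(f)=\inf\{w(\mu^+)+w(\mu^-):\ f=\log\hat\mu^+-\log\hat\mu^-\},
\]
where $\mu^\pm$ are distributions whose characteristic functions have no zeros. Clearly $\kappa(-f)=\kappa(f)$ and $\kappa(f+g)\le\kappa(f)+\kappa(g)$.

Fix a smooth characteristic function $\phi$ that is positive on $|y|<1$ and zero elsewhere, for instance the normalized convolution square of a radial bump function.

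The first lemma is in the spirit of the convolution quotients of Ruzsa and Sz\'ekely \cite{RS}. Here the quotient may be unbounded, and both distributions must be small.

\begin{lemma}\label{quot}
For $f\in\mathcal A$ and $T\ge1$ we have $\kappa(f)\le|f|_T+C/T$, where $C$ depends only on $d$. Consequently:

{\rm(a)} $\kappa(tf)\to0$ as the real number $t$ tends to $0$;

{\rm(b)} for every $\eps>0$ there is a polynomial $P\in\mathcal A$ with $\kappa(f-P)<\eps$.
\end{lemma}

\begin{proof}
Let $f=\hat\rho$ on $|y|\le T$. The compound Poisson distributions whose L\'evy measures are the positive and negative parts of $\rho$ show that $\kappa(\hat\rho)\le\|\rho\|$. So it is enough to prove $\kappa(f)\le C/T$ when $f=0$ on $|y|\le T$.

Let $F_n$ be the Schwartz probability density with Fourier transform $\phi(y/n)$. Let $H$ be the convolution of $F_1$ with the probability density $c(1+|x|^2)^{-d-1}$. The latter is a mixture of centred Gaussian densities, so $\hat H\ge0$. Put $H_T(x)=T^dH(Tx)$. Then $\hat H_T=0$ for $|y|\ge T$, and $w(H_T)\le C/T$. Since $H_T$ is bounded below by a multiple of $(1+|x|^2)^{-d-1}$, there are constants $C_n$ with $F_n\le C_nH_T$.

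Choose finite real measures $\rho_n$ with $\hat\rho_n=e^f-1$ on $|y|\le n$. Then choose $\eta_n>0$ with $\sum\eta_n(1+C_n\|\rho_n\|)\le1/T$. Put
\[
\lambda^-=H_T+\sum_n\eta_n\bigl(F_n+C_nH_T*|\rho_n|\bigr),\qquad
\lambda^+=\lambda^-+\sum_n\eta_nF_n*\rho_n .
\]
The two functions $\lambda^\pm-H_T$ are nonnegative and have the same integral, which is at most $1/T$. With $\Phi(y)=\sum\eta_n\phi(y/n)>0$ we have
\[
\operatorname{Re}\hat\lambda^-\ge\Phi,\qquad \hat\lambda^+=\hat\lambda^-+\Phi\,(e^f-1).
\]
Now $f=0$ for $|y|\le T$, and $\hat\lambda^-=\Phi$ for $|y|\ge T$. Hence $\hat\lambda^+=e^f\hat\lambda^-$ everywhere. Normalizing $\lambda^\pm$ gives the required distributions.

For (a), first take $T$ large and then $t$ small. For (b), fix a large $T$ and approximate $\rho$ in variation by a measure $\rho'$ with compact support and total mass zero. The homogeneous term of degree $n$ in the Taylor series of $\hat\rho'$ has seminorm $|\cdot|_T$ at most $\|\rho'\|C_1^n/n!$, where $C_1$ depends on $T$ and the support. So a Taylor polynomial $P$ makes $|f-P|_T$ as small as we wish.
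\end{proof}

Let $\Gamma$ be the closure of $\{\beta_j:j\in J\}$, so that $\Gamma=-\Gamma$. Put
\[
A_\gamma f(u,v)=f(u+\bar\gamma v)-f(u-\bar\gamma v),
\]
and note that $A_{-\gamma}f=-A_\gamma f$. For a function $F$ on $\K^2$, let $N(F)$ be the infimum of $\sum(1+|\gamma_r|)\kappa(f_r)$ over all finite representations $F=\sum A_{\gamma_r}f_r$ with $\gamma_r\in\Gamma$ and $f_r\in\mathcal A$. The functional $N$ is subadditive. By \eqref{log}, $N(F_n)\to0$ implies $F_n\to0$ pointwise.

\begin{lemma}\label{cont}
If $f\in\mathcal A$ and $\gamma'\to\gamma$ in $\Gamma$, then $N(A_{\gamma'}f-A_\gamma f)\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{quot}(b) it suffices to treat a polynomial $P\in\mathcal A$. The functions $A_{\gamma'}P$, $\gamma'\in\Gamma$, span a finite-dimensional real space. Choose a basis $A_{\gamma_1}P,\dots,A_{\gamma_n}P$ among them. Then $A_{\gamma'}P-A_\gamma P=\sum_rA_{\gamma_r}(t_rP)$, where the coordinates $t_r$ tend to $0$ as $\gamma'\to\gamma$. Apply Lemma \ref{quot}(a).
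\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
Necessity is Lemma \ref{zeros}. For sufficiency, observe that $\Gamma$ has no isolated points. Indeed, if $\gamma$ were isolated, then so would be $-\gamma$, and both would be coefficients, contrary to \eqref{H}. Hence the $\beta_j$ with $j\in J\setminus\{k\}$ are dense in $\Gamma$.

Suppose that $N(F)<a$ and $b>0$. Since $-A_\gamma=A_{-\gamma}$ and $\Gamma=-\Gamma$, there is a finite representation
\[
F=\sum_rA_{\gamma_r}\log\hat\nu_r,\qquad \sum_r(1+|\gamma_r|)w(\nu_r)<a,\qquad\gamma_r\in\Gamma .
\]
By Lemma \ref{cont} we can replace each $\gamma_r$ by a nearby $\beta_{j(r)}$, with $j(r)\in J\setminus\{k\}$, so that
\[
N\Bigl(F-\sum_rA_{\beta_{j(r)}}\log\hat\nu_r\Bigr)<b,\qquad \sum_r(1+|\beta_{j(r)}|)w(\nu_r)<a .
\]

Fix $\eps>0$. Apply this to $F=-A_{\beta_k}\log\hat\mu$ with $a=(1+|\beta_k|)w(\mu)+\eps/2$ and $b=\eps/4$. Then apply it to the remainder with $a=\eps/4$ and $b=\eps/8$, and so on. The remainders tend to zero pointwise. We obtain countably many $\nu_r$ and $j(r)$ with
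\begin{gather*}
\sum_r(1+|\beta_{j(r)}|)w(\nu_r)\le(1+|\beta_k|)w(\mu)+\eps,\\
A_{\beta_k}\log\hat\mu+\sum_rA_{\beta_{j(r)}}\log\hat\nu_r=0 .
\end{gather*}
The last series converges absolutely by \eqref{log}.

Take independent variables $\xi_k$ and $\eta_r$ with distributions $\mu$ and $\nu_r$. For $j\ne k$ put $\xi_j=\sum_{j(r)=j}\eta_r$. The first relation gives \eqref{abs}, and the second gives \eqref{eq}. Moreover,
\begin{equation}\label{size}
\sum_j(1+|\beta_j|)w(\mu_j)\le2(1+|\beta_k|)w(\mu)+\eps .
\end{equation}
\end{proof}

\begin{proof}[Proof of statement 2 of Theorem \ref{main}]
For each $k\in J$ carry out this construction with a nondegenerate Poisson distribution $\mu$ on $\R\subset\K$. Choose its parameter and $\eps$ so that the right side of \eqref{size} is at most $2^{-k}$. Take the resulting sequences independent and add them term by term. The sum satisfies \eqref{abs} and \eqref{eq}, and its terms vanish outside $J$. Each term with index in $J$ has a Poisson factor, so it is not Gaussian, by Cram\'er's theorem.
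\end{proof}

\section{The degeneracy criterion}

\begin{theorem}\label{deg}
Let $\beta_j\in\K$ be nonzero. All Heyde sequences consist of degenerate variables if and only if $0$ does not belong to the convex hull of $\{\beta_j\}$.
\end{theorem}

The convex hull is taken without closure. When the coefficients take only the values $1$ and $\alpha$, we recover Theorem A.

\begin{proof}
Suppose that $\sum\sigma_j\beta_j=0$ is a finite convex combination. Then centred Gaussian variables whose covariance matrices are $\sigma_j$ times the identity satisfy \eqref{eq}, and they are not all degenerate.

Now let $0$ lie outside the convex hull. Then \eqref{H} holds. If $J\ne\varnothing$ were balanced, the closed convex hull of $\{\beta_j:j\in J\}$ would be symmetric, so $0$ would be in its relative interior. This is impossible, because a convex set in $\R^d$ and its closure have the same relative interior. By Theorem \ref{main}, all terms of a Heyde sequence are Gaussian. Their covariance matrices $Q_j$ satisfy $\sum(1+|\beta_j|^2)\operatorname{tr}Q_j<\infty$, since both series converge.

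We finish with the trace computation of \cite{F20}. Equation \eqref{eq} gives $\sum_j\langle Q_ju,\bar\beta_jv\rangle=0$. Put $v=\gamma u$ and sum over $u$ in an orthonormal basis. Imaginary elements of $\K$ act as skew-symmetric matrices, so $\sum_j\operatorname{Re}(\bar\beta_j\gamma)\operatorname{tr}Q_j=0$ for every $\gamma\in\K$. Thus $\sum_j(\operatorname{tr}Q_j)\beta_j=0$. The mean of a probability distribution on a convex subset of $\R^d$ belongs to that subset. Hence all the traces vanish.
\end{proof}

\begin{remark}
Continue the form of Theorem A to $L_2=\xi_1+\alpha\xi_2+\alpha^2\xi_3+\cdots$, where $\alpha\ne0$. Then all Heyde sequences are Gaussian if and only if $|\alpha|\ne1$ or $\alpha$ is a root of unity of odd order. Indeed, in these cases no $-\beta_k$ lies in the closure of the coefficients. In the other cases this closure is a group containing $-1$. If $|\alpha|=1$ and $\alpha$ is not a root of unity, then \eqref{H} holds, and any one term can be given any distribution whose characteristic function has no zeros.
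\end{remark}

\section{Series that do not converge absolutely}

The key consequence of absolute convergence in \S2 was \eqref{count}. The next theorem shows that the assumption cannot be relaxed to any higher power. The example is real, so it serves for all three algebras.

\begin{theorem}\label{sharp}
There are real numbers $\beta_j$ and independent symmetric real random variables $\xi_j$ with finite variances $\sigma_j^2$ that have the following properties.

$1$. The numbers $|\beta_j|$ are distinct, greater than $1$, and tend to $1$. In particular, there is no nonempty balanced set.

$2$. We have $\sum\sigma_j^p<\infty$ for all $p>1$. In particular, almost surely $L_1$ and $L_2$ converge and $\sum|\xi_j|^p<\infty$ for all $p>1$.

$3$. The conditional distribution of $L_2$ given $L_1$ is symmetric, and $\xi_1$ is not Gaussian.
\end{theorem}

Let $\mathcal P$ be the set of real even trigonometric polynomials $f$, of any period, such that $e^f$ is a characteristic function. The corresponding standard deviation is $\sigma(f)=\sqrt{-f''(0)}$. L\'evy \cite{Le} observed that the exponential of a trigonometric polynomial can be a characteristic function without being infinitely divisible. We need a large supply of such functions, and obtain it from two classical facts.

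\begin{itemize}
\item (Hayman \cite[Theorems I and X]{Ha}.) Let $P$ be a real polynomial of degree $N\ge2$ whose coefficients of $z^N$ and $z^{N-1}$ are positive. Then the Taylor coefficients $b_n$ of $e^P$ are eventually positive, and $b_{n+1}/b_n\to0$.
\item (P\'olya \cite[\S2.24]{HLP}.) If a real polynomial $Q$ is positive on $[0,\infty)$, then $(1+x)^mQ(x)$ has nonnegative coefficients for large $m$.
\end{itemize}

\begin{lemma}\label{repair}
Let $g(y)=\sum_{|n|\le N}g_ne^{iny}$ be real and even, with $N\ge2$, $g_N>0$, $g_{N-1}>0$ and $g(0)=0$. Let $\rho(n)$ be the Fourier coefficients of $e^g$, and put $\rho^-=\max\{-\rho,0\}$. Suppose that
\[
\delta:=\sum_n\rho^-(n)(1+|n|)^4\le\rho(0)/2 .
\]
Then there is an even, finitely supported sequence $a\ge0$ on $\Z$ such that
\[
g(y)+\sum_na(n)(\cos ny-1)\in\mathcal P,\qquad \sum_nn^2a(n)\le C\delta/\rho(0),
\]
where $C$ is an absolute constant.
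\end{lemma}

\begin{proof}
We may assume $\delta>0$. It is enough to arrange that $\rho*a\ge\rho^-$. Indeed, then
\[
\rho*\sum_{k\ge0}\frac{a^{*k}}{k!}=(\rho+\rho*a)+(\rho*a)*\sum_{k\ge2}\frac{a^{*(k-1)}}{k!}\ge0 .
\]

Apply Hayman's theorem to $P(z)=\sum_{n=1}^Ng_nz^n$. As $n\to+\infty$,
\[
\rho(n)=e^{g_0}\sum_{m\ge0}b_{n+m}b_m\sim e^{g_0}b_n .
\]
So there is $M$ with $\rho(n)>0$ for $|n|\ge M$.

The sums $\sum_{|n|\le M'}\rho(n)x^n$, $M'\ge M$, increase with $M'$ for $x>0$. They are all positive outside a fixed compact subset of $(0,\infty)$. On that subset they converge uniformly to $\exp(\sum g_nx^n)>0$. Hence one of them is positive on all of $(0,\infty)$. By P\'olya's theorem, the convolution of $\rho$ with a suitable row of binomial coefficients is nonnegative. After shifting and scaling, we get a finitely supported $c\ge0$ with $\rho*c\ge0$ and $(\rho*c)(0)\ge1$. Adding its reflection, we may take $c$ even.

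Put $a_\infty(n)=2\delta\rho(0)^{-1}(1+|n|)^{-4}$. Then $\rho^-*a_\infty\le\delta a_\infty$. For $L>M$ let $a_L$ be the restriction of $a_\infty$ to $[-L,L]$. We have
\[
(\rho*a_L)(n)\ge
\begin{cases}
(\rho(0)-\delta)a_\infty(n)\ge\rho^-(n),&|n|\le L,\\
-\delta a_\infty(n),&L<|n|\le L+M,\\
0,&|n|>L+M .
\end{cases}
\]
Let $a_L'$ be the restriction of $\delta a_\infty$ to $L<|n|\le L+M$. Then $a=a_L+c*a_L'$ satisfies $\rho*a\ge\rho^-$. The second moment of $c*a_L'$ is $O(L^{-2})$, so a large $L$ gives the stated bound.
\end{proof}

\begin{lemma}\label{trig}
Let $T>0$, and let $h$ be a real even trigonometric polynomial with a period at least $2\pi T$. Suppose that $h(0)=0$ and $|h(z)|\le1$ for complex $|z|\le3T$. Then $h=f^+-f^-$, where $f^\pm\in\mathcal P$ and $\sigma(f^\pm)\le C/T$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
After rescaling, the period is $2\pi$ and $T\le1$. Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Let $h_0$ and $\Lambda$ be the $2\pi$-periodizations of $h(y)\chi(y/T)$ and $\phi(y/T)$. Then $\Lambda\ge0$ is the characteristic function of a distribution on $\Z$ with variance $-\phi''(0)/T^2$.

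By the Cauchy estimates, the Fourier coefficients $h_n$ of $h_0$ satisfy $|h_n|\le CT(1+T|n|)^{-4}$. Thus $\sum n^2|h_n|\le C/T^2$. Put $q(y)=\sum|h_n|(\cos ny-1)$. This function is smooth, and $e^q$ and $e^{q+h_0}$ are compound Poisson characteristic functions. Since $h=h_0$ on the support of $\Lambda$, both $\Lambda e^q$ and $\Lambda e^{q+h}$ are characteristic functions of distributions on $\Z$. Their variances are at most $C/T^2$, and their zeroth Fourier coefficients are positive.

For small $\eta>0$ take a long partial sum of the Fourier series of $q+\log\frac{\Lambda+\eta}{1+\eta}$. Add small positive multiples of $\cos(N-1)y$ and $\cos Ny$, where $N-1$ exceeds the degrees of the partial sum and of $h$. Then subtract the value at $0$. This gives a sequence of trigonometric polynomials $g$ such that
\[
e^g\to\Lambda e^q,\qquad e^{g+h}\to\Lambda e^{q+h}\qquad\text{in }C^\infty .
\]
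For both $g$ and $g+h$ the ratio $\delta/\rho(0)$ of Lemma \ref{repair} tends to $0$. Let $a_1$ and $a_2$ be the sequences provided by that lemma. Put
\[
f^-=g+\sum_n(a_1+a_2)(n)(\cos ny-1),\qquad f^+=f^-+h .
\]
Both functions lie in $\mathcal P$, since in each case the extra sequence contributes a compound Poisson factor. Their variances converge to those of the two limiting distributions, so a sufficiently late $g$ works.
\end{proof}

Consider series $F(u,v)=\sum_kF_k(u,v)$, where $F_k$ is a real homogeneous polynomial of even degree $k\ge2$ in two variables. Let $|F_k|$ be the sum of the moduli of its coefficients, and put
\[
\|F\|=\sum_k|F_k|\,W_k^k,\qquad W_k=\frac k{\log(k+1)} .
\]
Convergence in this norm implies pointwise convergence. A bound $|F|\le Ce^{C(|u|+|v|)}$ on $\mathbb C^2$ gives $|F_k|\le(C'/k)^k$. So under a common bound of this kind, coefficientwise convergence implies convergence in norm. We use this in two cases:

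(i) for $f\in\mathcal P$, the function $f(u+sv)$ depends continuously on $s\in\R$;

(ii) if $h$ is a real even polynomial with $h(0)=0$, and $h_t(y)=h(t^{-1}\sin ty)$, then $h_t(u+sv)\to h(u+sv)$ as $t\to0$.

\begin{lemma}\label{step}
Let $0<\ell\le1$, $p>1$ and $\eps>0$. For all sufficiently small $\delta>0$ the following holds. If $\|F\|<\delta$ and $\delta'>0$, there are finitely many $f_r\in\mathcal P$, signs $\eps_r$ and distinct $s_r\in(0,\ell)$ such that
\[
\sum_r\sigma(f_r)^p<\eps,\qquad \Bigl\|F-\sum_r\eps_rf_r(u+s_rv)\Bigr\|<\delta' .
\]
The $s_r$ can be chosen outside any given finite set.
\end{lemma}

\begin{proof}
Let $\delta<1$. Split $F$ into the blocks $\sum_{K/2<k\le K}F_k$, $K=2,4,8,\dots$. Keep finitely many blocks, so that the rest has norm less than $\delta'/3$.

For a given $K$, let $\lambda_0,\dots,\lambda_K$ be the Lagrange polynomials for the nodes $x_r=\ell r/K$. The coefficients of $\lambda_r$ are bounded by
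\[
\frac{2^K(K/\ell)^K}{r!\,(K-r)!}\le(4e/\ell)^K .
\]
For $k\le K$ we have $(u+sv)^k=\sum_r\lambda_r(s)(u+x_rv)^k$. Comparing powers of $s$, we can write the block as
\[
\sum_{r=0}^Kh^{(r)}(u+x_rv),\qquad h^{(r)}(y)=\sum_{K/2<k\le K}c_{rk}y^k,\qquad |c_{rk}|\le B^k|F_k| ,
\]
where $B=(4e/\ell)^2$ and only even $k$ occur.

Put $T_K=W_K\delta^{-1/K}/(12B)$. Within the block $W_K\le2W_k$, so for $|z|\le3T_K$,
\[
|h^{(r)}(z)|\le\delta^{-1}\sum_k2^{-k}|F_k|W_k^k\le1/4 .
\]
Replace every $h^{(r)}$ by $h^{(r)}_t$ as in (ii). For small $t$ the total change has norm less than $\delta'/3$, and Lemma \ref{trig} applies with $T=T_K$. It writes each $h^{(r)}_t$ as a difference of two elements of $\mathcal P$. By (i) we can move their nodes to distinct permitted points of $(0,\ell)$, with a further error less than $\delta'/3$. Finally,
\[
\sum_r\sigma(f_r)^p\le\sum_K2(K+1)\Bigl(\frac C{T_K}\Bigr)^p
\le C_{\ell,p}\sum_{K=2,4,8,\dots}K^{1-p}\log^p(K+1)\,\delta^{p/K}.
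\]
The right side does not depend on $F$ or $\delta'$. Since $p>1$, it tends to $0$ with $\delta$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
For $n\ge1$ choose $\delta_n\le2^{-n}$ as in Lemma \ref{step}, with $\ell=\eps=2^{-n}$ and $p=1+1/n$. Put $f_1(y)=f_2(y)=\cos y-1$, $\eps_1=1$ and $\eps_2=-1$. By (i), there are distinct $s_1,s_2\in(0,1)$ such that
\[
F^{(1)}=-\eps_1f_1(u+s_1v)-\eps_2f_2(u+s_2v)
\]
has norm less than $\delta_1$.

At stage $n$ apply Lemma \ref{step} to $F^{(n)}$ with $\delta'=\delta_{n+1}$, avoiding all earlier nodes. Call the remainder $F^{(n+1)}$. Number the terms in the order of their construction. If only finitely many arise, append zero functions with new nodes tending to $0$.

The numbers $s_j$ are distinct and positive, and they tend to $0$. For a given $p>1$, every sufficiently late stage $n$ contributes less than $2^{-n}$ to $\sum\sigma(f_j)^p$, so this sum is finite. The remainders tend to zero, and therefore
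\begin{equation}\label{id}
\sum_j\eps_jf_j(u+s_jv)=0,\qquad u,v\in\R .
\end{equation}
The series converges absolutely because $\sum\sigma(f_j)^2<\infty$.

Let $\xi_j$ be independent with characteristic functions $e^{f_j}$, and put $\beta_j=\eps_j(1+s_j)$. Properties 1 and 2 hold. By \eqref{id},
\begin{multline*}
\sum_j\bigl[f_j(u+\beta_jv)-f_j(u-\beta_jv)\bigr]\\
=\sum_j\eps_jf_j(u+v+s_jv)-\sum_j\eps_jf_j(u-v-s_jv)=0 .
\end{multline*}
This is \eqref{eq}. The variable $\xi_1$ is the difference of two independent Poisson variables with mean $1/2$, so it is not Gaussian.
\end{proof}

\end{document}
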